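# Exact Scenario Reduction and a Multi-Period Scarf Rule for Distributionally Robust Advance Purchase Contracts

Claude

*Autonomous unpublished manuscript*

An advance purchase contract obliges a buyer to fix every delivery before any demand is seen. Xue, Li and Rujeerapaiboon expressed the mean-variance robust version of this $T$-period problem as a conic program with $2^T$ scenarios. They proved that a relaxation with $T+1$ scenarios has the same optimal value when $T=2$ and the inventory is initially empty. We study the uncapacitated problem with time-invariant linear costs and unrestricted dependence between periods. We first prove that the relaxation has the exact optimal value for every $T$ and every non-negative initial inventory, provided that the periods share a convex, uniformly integrable set of marginal distributions. If demands are non-negative, these sets may differ and the initial inventory is arbitrary. We then solve the model with a common mean and variance and a non-negative initial inventory, with or without returns. At most five instance-dependent scenarios are needed, whatever the horizon, and five are sometimes necessary. The optimal cost, an optimal contract and a worst-case distribution are explicit functions of two scalars, which are found by unimodal line searches.

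*Keywords*: Inventory management; distributionally robust optimization; Scarf's rule; majorization.

## 1. Introduction

Buyers of vaccines and seasonal goods often commit to a whole delivery schedule while knowing little about demand beyond its mean and variance. For one period, the minimax order is given by the formula of Scarf (1958). For $T$ periods, each period may end with either stock or backlog, so the total cost is a maximum of $2^T$ linear functions, which we call scenarios.

Xue et al. (2023, Theorems 1 and 8) reformulated this problem as a second-order cone program with one conic constraint per scenario, and they bounded it from both sides by programs of polynomial size. Their lower bound, the *progressive approximation*, keeps the $T+1$ scenarios in which all stocked periods precede all backlogged ones. It was nearly exact in their experiments. They proved exactness for two periods and zero initial inventory (their Theorem 7), and cautioned that even then its minimizers need not be optimal contracts.

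This paper solves the uncapacitated problem for every horizon. Our contributions are as follows.

- We prove that the progressive approximation has the exact optimal value for all $T$ and all initial inventories $y_0\geqslant0$, under any common convex, uniformly integrable set of marginals. For non-negative demands, the sets may vary with time and $y_0$ may be negative (Theorem 1).
- For a common mean and variance and $y_0\geqslant0$, we reduce the problem to two nested unimodal line searches on a function that is evaluated in $O(T)$ operations (Theorem 2).
- In the same setting, we give an optimal contract and a worst-case distribution with at most five atoms. Five of the $2^T$ scenarios thus determine the optimal value (Theorem 3), and this number is best possible.
- When $y_0=0$ and the critical ratio exceeds an explicit threshold, we show that every optimal contract has no deliveries in a final part of the horizon. The relative length of this part tends to an explicit constant that does not depend on the purchase price (Theorem 4).

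### 1.1. Literature review

Scarf's rule was revisited by Gallego and Moon (1993) and extended to several supply sources by Fu et al. (2025). Jagannathan (1978) obtained minimax rules for adaptive ordering under independent demands. For committed orders, Mamani et al. (2017) derived closed forms under an uncertainty set rather than a set of distributions.

Worst-case expectations under marginal information have a general theory. Bertsimas et al. (2004) and Natarajan et al. (2009) computed them by optimizing over the marginal probabilities of the maximizing scenario, and Mak et al. (2015) solved an appointment scheduling model with marginal moments. Chen et al. (2022) gave general conditions for efficient computation, and Long et al. (2024) exploited comonotone worst cases for supermodular costs. Our Proposition 1 and the Cauchy–Schwarz bound in Lemma 2 specialize these ideas, and we do not claim polynomial-time solvability as new. Our concern is which scenarios matter at the optimum and what the optimal contract is.

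We also use greatest convex minorants, a standard tool of isotonic regression (Barlow et al. 1972). Li et al. (2026) apply isotonic projection to the quantile function of one scalar uncertainty, such as a demand shock common to several products. Here each period has its own unknown marginal, and we pool across time. To our knowledge, the two-period theorem of Xue et al. (2023) is the strongest earlier exactness result for their approximation.

Section 2 introduces the model, Section 3 proves exactness of the scenario reduction, and Section 4 solves the mean-variance case. Section 5 concludes. The appendices contain two sharpness examples and the remaining proofs.

**Notation:** We write $\mathbf 1$ for a vector of ones, $z^+=\max\{z,0\}$, sd for standard deviation, and $U$ for a uniform random variable on $(0,1)$. The greatest convex minorant (GCM) of a finite sequence meets it at both ends and is affine between consecutive points of contact. We write $u\prec v$ if the vectors have equal sums and, for each $r$, the sum of the $r$ largest entries of $u$ is at most that of $v$. Equivalently, $u$ is a convex combination of permutations of $v$ (Marshall et al. 2011). Hence $u\prec v$ implies $R(u)\geqslant R(v)$ for every concave symmetric function $R$.

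## 2. Inventory model and its finite representation

Let $c,h,b>0$ be the unit purchasing, holding and backlogging costs. A contract $x\in\mathbb R^T_+$ yields cumulative supplies $Y_t=y_0+\sum_{\tau\leqslant t}x_\tau$ and inventory levels $y_t=Y_t-\sum_{\tau\leqslant t}\xi_\tau$. The ambiguity set $\mathcal P$ consists of all distributions of the demand vector $\xi$ whose $t$-th marginal lies in $\mathcal F_t$ for every $t$. Throughout, each $\mathcal F_t$ is non-empty, closed under mixtures and uniformly integrable.

For a non-empty set $\mathcal S\subseteq\mathcal E=\{h,-b\}^T$, define
$$f_{\mathcal S}(x)=c\mathbf 1^\top x+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[\max_{e\in\mathcal S}\sum_{t=1}^Te_ty_t\Big].\tag{1}$$
The worst-case expected cost is $f=f_{\mathcal E}$, and we seek $f^\star=\min_{x\geqslant0}f(x)$. Clearly $f_{\mathcal S}\leqslant f$. For mean-variance marginals, $f_{\mathcal S}$ is the value of the conic program of Xue et al. (2023) with only the constraints indexed by $\mathcal S$.

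Let $\check{\mathcal E}$ contain the $T+1$ vectors $(h,\ldots,h,-b,\ldots,-b)$, and let $\hat{\mathcal E}$ contain their reversals. The progressive approximation is $\underline f=f_{\check{\mathcal E}}$.

We work with service levels $q\in[0,1]^T$, where $q_t$ is the probability that $e_t=h$. For $t=1,\ldots,T+1$, put
$$\rho=\frac b{h+b},\qquad\kappa=\frac c{h+b},\qquad n_t=T-t+1,\qquad\ell_t=\rho n_t-\kappa,\qquad m_t=\sum_{k=t}^Tq_k.$$
With $F^{-1}$ denoting a quantile function, let
$$\psi_F(u)=\rho\int_0^1F^{-1}-\int_0^uF^{-1},\qquad R_t(q)=\sup_{F\in\mathcal F_t}\sum_{k=t}^T\psi_F(q_k),\qquad\Phi=\sum_{t=1}^TR_t.$$
Finally, set $D(q)=\Phi(q)+y_0(m_1-\rho T)$ and
$$H(x,q)=\kappa\mathbf 1^\top x+\sum_{t=1}^TY_t(q_t-\rho)+\Phi(q)=D(q)+\sum_{t=1}^Tx_t(m_t-\ell_t).\tag{2}$$
Let $\mathcal S(q)$ be the support of the random scenario that has $e_t=h$ exactly when $U\leqslant q_t$.

**Proposition 1.** *The following statements hold.*

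*(i) Each $R_t$ is a continuous, concave and symmetric function of $(q_t,\ldots,q_T)$.*

*(ii) We have $f(x)=(h+b)\max_{q\in[0,1]^T}H(x,q)$. Restricting the maximum to non-increasing $q$ gives $\underline f(x)$.*

*(iii) The minimum $f^\star$ is attained, and*
$$f^\star=(h+b)\max\big\{D(q):q\in[0,1]^T,\ m_t\geqslant\ell_t\ \ \forall t\big\}.\tag{3}$$
*If $q$ solves (3), then $\min_{x\geqslant0}f_{\mathcal S}(x)=f^\star$ for every $\mathcal S\supseteq\mathcal S(q)$.*

## 3. Exactness of the progressive approximation

Our aim is to show that (3) has a monotone solution. We need one assumption.

**Assumption 1.** *The functions $\Psi_t=\sup_{F\in\mathcal F_t}\psi_F$, $t=1,\ldots,T$, have a common maximizer $p_0\in[0,1]$.*

The assumption holds if $\mathcal F_1=\cdots=\mathcal F_T$. It also holds, with $p_0=0$, if all demands are non-negative, because every $\psi_F$ is then non-increasing. It implies that $p_0\mathbf 1$ maximizes every $R_t$, since $R_t(q)\leqslant n_t\Psi_t(p_0)=R_t(p_0\mathbf 1)$.

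The next lemma makes any $q$ monotone without lowering any $R_t$.

**Lemma 1.** *Let each $R_t$ be a concave symmetric function of $(q_t,\ldots,q_T)\in[0,1]^{n_t}$ that is maximized at $p_0\mathbf 1$. Given $q\in[0,1]^T$, let $m'$ be the GCM of $(\max\{m_t,p_0n_t\})_{t=1}^{T+1}$, and let $q'_t=m'_t-m'_{t+1}$. Then*
$$1\geqslant q'_1\geqslant\cdots\geqslant q'_T\geqslant p_0\qquad\text{and}\qquad R_t(q')\geqslant R_t(q)\quad\forall t.$$
*If $m_1\geqslant p_0T$, then also $q'\prec q$.*

*Proof.* The $q'_t$ are non-increasing, and they are averages of decrements that do not exceed one. As $p_0n_t$ is an affine minorant, $q'_T=m'_T\geqslant p_0$.

Put $z_t=m_t-p_0n_t$ and $z'_t=m'_t-p_0n_t$, so that $z'$ is the GCM of $z^+$. Let $j\leqslant T+1$ be the first index with $z_j\leqslant0$. The sequence $z'$ is convex, non-negative and zero at $j$ and $T+1$, so it vanishes in between. Thus $q'_k=p_0$ for $k\geqslant j$, which gives $R_t(q')\geqslant R_t(q)$ for $t\geqslant j$.

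Now fix $t<j$. Let $w_k=z_k$ for $k<j$ and $w_k=0$ otherwise. Since $z'\leqslant w\leqslant z^+$, the sequence $z'$ is also the GCM of $w$. As $w_1,\ldots,w_t>0$ and $w\geqslant0$, we have $z'_t>0$, and so $\theta=w_t/z'_t\geqslant1$. Let $\bar w$ be the GCM of $(w_t,\ldots,w_{T+1})$, and write $\nabla v=(v_k-v_{k+1})_{k=t}^T$ for any sequence $v$. We claim that
$$\theta\nabla z'\prec\nabla\bar w\prec\nabla w\prec\nabla z.\tag{4}$$

For the first relation, note that $\bar w_t=\theta z'_t$, and that $\bar w_k\leqslant w_k\leqslant\theta z'_k$ at every $k>t$ where $z'$ meets $w$. Between these points $\theta z'$ is affine and $\bar w$ is convex, so $\bar w\leqslant\theta z'$ throughout. Both decrement vectors are non-increasing. Their partial sums satisfy $w_t-\theta z'_k\leqslant w_t-\bar w_k$, with equality at $k=T+1$. This is the first relation. The second holds because $\nabla\bar w$ consists of block averages of $\nabla w$.

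The third relation is trivial if $j=T+1$. Otherwise, the two vectors differ only in positions $j-1,\ldots,T$, where $\nabla w$ equals $(z_{j-1},0,\ldots,0)$. In these positions, $\nabla z$ has first entry $z_{j-1}-z_j$, and its other $n_j$ entries sum to $z_j\leqslant0$. Its $r$ largest entries there sum to at least $z_{j-1}-z_j+(r-1)z_j/n_j\geqslant z_{j-1}$. This proves (4).

By (4), $u=p_0\mathbf 1+\theta\nabla z'$ satisfies $u\prec(q_t,\ldots,q_T)$. Hence $u\in[0,1]^{n_t}$ and $R_t(u)\geqslant R_t(q)$. The vector $(q'_t,\ldots,q'_T)$ lies on the segment from $u$ to the maximizer $p_0\mathbf 1$, so concavity gives $R_t(q')\geqslant R_t(u)$.

Finally, if $m_1>p_0T$, take $t=1$. Then $\theta=1$, and (4) gives $q'\prec q$. If $m_1=p_0T$, then $q'=p_0\mathbf 1\prec q$. □

**Theorem 1 (Exact scenario reduction).** *Suppose that Assumption 1 holds. If $y_0\geqslant0$ or $p_0T\leqslant\ell_1^+$, then (3) has a solution with $q_1\geqslant\cdots\geqslant q_T\geqslant p_0$, and*
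$$\min_{x\geqslant0}\underline f(x)=\min_{x\geqslant0}f(x).$$
*In the remaining case, the same identity holds with $f_{\hat{\mathcal E}}$ in place of $\underline f$.*

*Proof.* Apply Lemma 1 to a solution $q$ of (3). The sequence $\ell$ is an affine minorant of $m$ on $\{1,\ldots,T+1\}$, so $m'\geqslant\ell$ and $q'$ is feasible. Moreover, $m'_1=\max\{m_1,p_0T\}\geqslant m_1$, with equality if $p_0T\leqslant\ell_1^+$. Under either hypothesis, $D(q')\geqslant D(q)$. Since $\mathcal S(q')\subseteq\check{\mathcal E}$, Proposition 1(iii) applies.

In the remaining case, $y_0<0$. Also $\ell_t\leqslant p_0n_t$ for all $t$, because this holds at $t=1$ and $t=T+1$. Apply Lemma 1 to $\mathbf 1-q$, with the functions $R_t(\mathbf 1-\cdot)$ and the level $1-p_0$. Reflecting back gives a non-decreasing $q'$ with $\Phi(q')\geqslant\Phi(q)$, where $m'$ is the least concave majorant of $\min\{m_t,p_0n_t\}$. Then $m'\geqslant\ell$ and $m'_1\leqslant m_1$. Thus $q'$ solves (3), and $\mathcal S(q')\subseteq\hat{\mathcal E}$. □

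Example 1 in Appendix A shows that $\underline f$ can indeed fail in the remaining case.

## 4. Explicit solution of the mean-variance model

From now on, every $\mathcal F_t$ is the set of distributions on $\Xi$ with mean $\mu>0$ and variance $\sigma^2>0$. Here $\Xi=\mathbb R$ if returns are allowed, and $\Xi=\mathbb R_+$ otherwise. The support enters the solution only through
$$p_0=\frac12\Big(1-\frac{\mu}{\sqrt{\mu^2+\sigma^2}}\Big)\ \text{ if }\Xi=\mathbb R,\qquad p_0=\frac{\sigma^2}{\mu^2+\sigma^2}\ \text{ if }\Xi=\mathbb R_+.\tag{5}$$

Let $\mathcal M=\{q:1\geqslant q_1\geqslant\cdots\geqslant q_T\geqslant p_0\}$. For $q\in[0,1]^T$, let $N_t$ be the number of indices $k\geqslant t$ with $U\leqslant q_k$, and define
$$s_t=\Big(m_t+2\sum_{k>t}m_k-m_t^2\Big)^{1/2},\qquad\widehat R_t=\sigma s_t+\mu(\rho n_t-m_t),\qquad\widehat\Phi=\sum_{t=1}^T\widehat R_t.$$
Where all $s_t$ are positive, put
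$$g_t=\mu+\sigma\,\frac{m_t-1/2}{s_t}-\sigma\sum_{\tau<t}\frac1{s_\tau},\qquad G_t=g_1+\cdots+g_t,\qquad G_0=0.\tag{6}$$
Direct differentiation gives $\partial\widehat\Phi/\partial m_t=-g_t$ in the coordinates $m$, and $\partial\widehat\Phi/\partial q_t=-G_t$ in the coordinates $q$.

**Lemma 2.** *The following statements hold.*

*(i) For all $q\in[0,1]^T$, the number $s_t$ is real and*
$$R_t(q)\leqslant\sigma\operatorname{sd}(N_t)+\mu(\rho n_t-m_t)\leqslant\widehat R_t(q).\tag{7}$$
*Both inequalities are equalities on $\mathcal M$, and the first is always an equality if $\Xi=\mathbb R$. Assumption 1 holds with $p_0$ from (5).*

*(ii) Each $\widehat R_t$ is concave, and $\widehat\Phi$ is strictly concave.*

*(iii) If $q\in\mathcal M$ and $q\neq\mathbf 1$, then all $s_t$ are positive and $g_1>g_2>\cdots>g_T$.*

### 4.1. Optimal cost

Let $a_0=\max\{p_0T,\ell_1\}$. For $a\in[a_0,T]$, the interval
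$$\Pi(a)=\big[\max\{p_0,\ell_T,a-T+1\},\ a/T\big]$$
is non-empty. For $p\in\Pi(a)$, define $q(p,a)$ through its tail sums
$$m_t(p,a)=\max\{pn_t,\ \ell_t,\ a-t+1\},\qquad t=1,\ldots,T+1,\tag{8}$$
and put $W(p,a)=\widehat\Phi(q(p,a))+y_0(a-\rho T)$. Evaluating $W$ takes $O(T)$ arithmetic operations and square roots.

**Theorem 2 (Two-parameter representation).** *If $y_0\geqslant0$, then*
$$f^\star=(h+b)\max_{a\in[a_0,T]}\ \max_{p\in\Pi(a)}W(p,a).$$
*Each $W(\cdot,a)$ has exactly one local maximizer, and $\max_pW(p,a)$ is strictly concave in $a$. The unique maximizer $(p^\star,a^\star)$ satisfies $a^\star<T$, and $q^\star=q(p^\star,a^\star)$ solves (3).*

*Proof.* By Theorem 1 and Lemma 2, problem (3) reduces to maximizing the strictly concave function $\widehat\Phi+y_0(m_1-\rho T)$ over the polytope $\mathcal Q=\{q\in\mathcal M:m\geqslant\ell\}$. The maximizer is not $\mathbf 1$, because moving to $(1-\varepsilon)\mathbf 1$ gains an amount of order $\sqrt\varepsilon$.

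Every $q\in\mathcal Q$ has $m_1\in[a_0,T]$. Let $\mathcal Q(a)$ be the slice on which $m_1=a$. The sequence (8) is convex with decrements at most one, and it has $m_1=a$, $m_T=p$ and $m_{T+1}=0$. Thus $p\mapsto q(p,a)$ maps $\Pi(a)$ injectively into $\mathcal Q(a)$.

By strict concavity, all claims follow once we show that $q(p,a)$ maximizes $\widehat\Phi$ on $\mathcal Q(a)$ whenever $p$ is a local maximizer of $W(\cdot,a)$. This is trivial for $a=T$, so let $a<T$. Fix such a $p$, and let $g$ be the vector (6) at $q(p,a)$. It is strictly decreasing by Lemma 2(iii). Keeping $g$ fixed, define
$$\varphi(p')=\sum_{t=1}^Tg_t\,m_t(p',a),\qquad p'\in\Pi(a).$$

*Step 1: $p$ minimizes $\varphi$.* The function $\varphi$ is piecewise linear, and its one-sided derivatives at $p$ are those of $-W(\cdot,a)$. So $p$ is a local minimizer. The ratios $\ell_t/n_t=\rho-\kappa/n_t$ and $(a-t+1)/n_t=1-(T-a)/n_t$ decrease in $t$. Hence the first term of (8) is active on a set $\{j,\ldots,T\}$ that grows with $p'$, and the corresponding slope of $\varphi$ is $\beta_j=\sum_{t\geqslant j}n_tg_t$. If $\beta_j\geqslant0$, then $g_j\geqslant0$, and so $\beta_i>0$ for all $i<j$. Therefore $\varphi$ strictly decreases, stays constant and strictly increases, in this order, with any phase possibly absent. Its local minimizers are global.

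*Step 2: the family (8) suffices.* Take any point of $\mathcal Q(a)$, with tail sums $m$. Choose $j\leqslant T$ such that $g_t>0$ for $t<j$ and $g_t<0$ for $t>j$, and let $p'=m_j/n_j$. The averages $m_t/n_t$ are non-increasing in $t$, and $m_t\geqslant\max\{\ell_t,a-t+1\}$. It follows that $p'\in[m_T,a/T]\subseteq\Pi(a)$ and that
$$m_t(p',a)\leqslant m_t\ \text{ for }t\leqslant j,\qquad m_t(p',a)\geqslant m_t\ \text{ for }t\geqslant j.$$
Consequently, $\sum_tg_tm_t\geqslant\varphi(p')\geqslant\varphi(p)$. This is the first-order condition for $q(p,a)$ to maximize the concave function $\widehat\Phi$ on $\mathcal Q(a)$. □

### 4.2. Optimal orders and worst-case demand distribution

In this subsection, $s_t$, $g_t$ and $G_t$ are evaluated at $q^\star$. Let $m^\star$ be the tail sums of $q^\star$, and let $\mathcal C=\{t\leqslant T:m^\star_t=\ell_t\}$. Because $m^\star-\ell$ is convex and non-negative, $\mathcal C$ is either empty or a window $\{J,\ldots,L\}$.

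**Theorem 3 (Multi-period Scarf rule).** *Let $y_0\geqslant0$.*

*(i) Every optimal contract vanishes outside $\mathcal C$. If $\mathcal C=\{J,\ldots,L\}$, then the contract $x^\star$ with cumulative supplies*
$$Y_t^\star=\begin{cases}y_0&t<J,\\ G_t&J\leqslant t<L,\\ \bar Y&t\geqslant L,\end{cases}\qquad\text{where}\quad\bar Y=\min_{L\leqslant j\leqslant T}\frac{G_L+\cdots+G_j}{j-L+1},\tag{9}$$
*is non-negative and satisfies $f(x^\star)=f^\star$.*

*(ii) Let $K\in\{0,\ldots,T\}$ be a random variable with $\mathbb P(K\geqslant t)=q_t^\star$ for $t=1,\ldots,T$. The distribution of*
$$\xi^\star_t=\mu+\sigma\,\frac{m_t^\star-(K-t+1)^+}{s_t},\qquad t=1,\ldots,T,\tag{10}$$
*belongs to $\mathcal P$ and has at most five atoms. Under it, every contract has expected cost at least $f^\star$, so it is a worst case for every optimal contract. Moreover, $|\mathcal S(q^\star)|\leqslant5$ and $\min_{x\geqslant0}f_{\mathcal S(q^\star)}(x)=f^\star$.*

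*(iii) If $y_0=0$, then $a^\star=a_0$ and there are at most four atoms. Ordering nothing is then optimal if and only if $b-c/T\leqslant(h+b)p_0$. Otherwise, $J=1$ and $x_1^\star>\cdots>x_L^\star\geqslant0$.*

*Proof.* Let $x^\circ$ be any optimal contract, with cumulative supplies $Y^\circ$. By (2),
$$\frac{f^\star}{h+b}=\max_qH(x^\circ,q)\geqslant H(x^\circ,q^\star)\geqslant D(q^\star)=\frac{f^\star}{h+b}.$$
Hence $x^\circ$ vanishes outside $\mathcal C$, and $q^\star$ maximizes $H(x^\circ,\cdot)$. Suppose now that $\mathcal C\ne\emptyset$.

Adopt the conventions $q_0=1$ and $q_{T+1}=p_0$. Raising or lowering the entries $q^\star_i,\ldots,q^\star_j$ together within $\mathcal M$, where $\Phi=\widehat\Phi$, shows that for $1\leqslant i\leqslant j\leqslant T$,
$$\sum_{t=i}^j(Y^\circ_t-G_t)\ \begin{cases}\leqslant0&\text{if }q^\star_{i-1}>q^\star_i,\\ \geqslant0&\text{if }q^\star_j>q^\star_{j+1}.\end{cases}\tag{11}$$

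*Step 1: feasibility.* The definition of $\mathcal C$ and the inequality $m^\star_{T+1}>\ell_{T+1}$ give $q^\star_{J-1}>\rho\geqslant q^\star_J$ and $q^\star_{L-1}\geqslant\rho>q^\star_L$. Also, $Y^\circ_t=y_0$ for $t<J$, and $Y^\circ_t=Y^\circ_L$ for $t\geqslant L$.

Taking $i=L$ in (11) gives $Y_L^\circ\leqslant\bar Y$, and taking $i=j=J$ gives $y_0\leqslant G_J$. Taking $i=j=L-1$ gives $G_{L-1}\leqslant Y^\circ_{L-1}$, which for $L=1$ simply reads $0\leqslant y_0$. Thus
$$\max\{y_0,G_{L-1}\}\leqslant Y_L^\circ\leqslant\bar Y\leqslant G_L.\tag{12}$$
In particular, $g_L\geqslant0$, so $g_t>0$ for $t<L$. It follows that $x^\star\geqslant0$. By construction, $x^\star$ vanishes outside $\mathcal C$.

*Step 2: sign conditions.* We first show that
$$(Y_t^\star-G_t)(u-q_t^\star)\leqslant0\qquad\forall t<L,\ \forall u\in[0,1].\tag{13}$$
Only $t<J$ needs an argument. For such $t$, we have $m^\star_t>\ell_t\geqslant p^\star n_t$, because $\ell_t/n_t\geqslant\ell_J/n_J\geqslant p^\star$. So $m^\star_t=a^\star-t+1$, and therefore $q^\star_t=1$ for $t\leqslant J-2$. Now (11) with $i=j=J-1$ gives $G_{J-1}\leqslant y_0$, with equality if $q^\star_{J-1}<1$. As $G_1<\cdots<G_{J-1}$, (13) follows.

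Next, for $L\leqslant j\leqslant T$, let $\Delta_j=\sum_{t=L}^j(\bar Y-G_t)$. The definition of $\bar Y$, together with (11) and $Y_L^\circ\leqslant\bar Y$, gives
$$\Delta_j\leqslant0\qquad\text{and}\qquad\Delta_j(q_j^\star-q_{j+1}^\star)=0.\tag{14}$$

*Step 3: optimality.* Let $\Lambda(q)=\Phi(q)+\sum_tY_t^\star q_t$. It suffices to prove that $q^\star$ maximizes $\Lambda$ on $[0,1]^T$, since then
$$f(x^\star)=(h+b)H(x^\star,q^\star)=(h+b)D(q^\star)=f^\star.$$
Let $A$ be the affine function tangent at $q^\star$ to the concave function $\sum_{t<L}\widehat R_t(q)+\sum_{t=1}^TY^\star_tq_t$. Call $(q_L,\ldots,q_T)$ the tail of $q$. We claim that every $q\in[0,1]^T$ admits a $q'\in[0,1]^T$ with $q'_L\geqslant\cdots\geqslant q'_T\geqslant p_0$ and
$$\Lambda(q)\leqslant A(q')+\sum_{t\geqslant L}R_t(q').\tag{15}$$

If $m_L\geqslant p_0n_L$, apply Lemma 1 to the tail alone. This lowers no $R_t$ with $t\geqslant L$. The new tail is majorized by the old one, so no $R_t$ with $t<L$ is lowered either. The linear part of $\Lambda$ is unchanged because $Y^\star$ is constant on the tail. Hence $\Lambda(q)\leqslant\Lambda(q')$, and (15) follows from (7).

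If $m_L<p_0n_L$, form $\bar q$ by replacing each tail entry with the tail average, and form $q'$ by replacing each with $p_0$. Then $R_t(q)\leqslant R_t(q')$ for $t\geqslant L$, and the rest of $\Lambda(q)$ is at most $A(\bar q)$. The derivative
$$\partial\widehat R_t/\partial q_k=\sigma(k-t+1/2-m^\star_t)/s_t-\mu$$
increases in $k\geqslant t$. Comparing $k\geqslant L$ with $L-1$ shows that the coefficient of each tail entry in $A$ is at least $\bar Y-G_{L-1}$, which is non-negative by (12). For $L=1$, this coefficient is simply $\bar Y$. Thus $A(\bar q)\leqslant A(q')$, and (15) holds again.

Now bound each $R_t$ in (15) by the tangent of $\widehat R_t$ at $q^\star$. Using (13), summation by parts and (14), in this order, we obtain
$$\Lambda(q)-\Lambda(q^\star)\leqslant\sum_{t=1}^T(Y_t^\star-G_t)(q'_t-q^\star_t)\leqslant\sum_{j=L}^T\Delta_j\big[(q'_j-q'_{j+1})-(q^\star_j-q^\star_{j+1})\big]\leqslant0.$$
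This proves (i).

For (ii), realize $K$ as $N_1$ at $q^\star$, so that $N_t=(K-t+1)^+$. The proof of Lemma 2(i) shows that the law of $\xi_t^\star$ lies in $\mathcal F_t$ and that $\mathbb E[(\rho n_t-N_t)\xi^\star_t]=R_t(q^\star)$. By identity (16) in Appendix B, any $x\geqslant0$ then has expected cost at least $(h+b)H(x,q^\star)\geqslant f^\star$.

The maximum in (8) has at most two kinks as a function of $t$. So $q^\star$ takes at most two values other than $1$, $\rho$ and $p^\star$, and hence at most four values in $(0,1)$. Therefore $K$ takes at most five values, and $|\mathcal S(q^\star)|\leqslant5$. Proposition 1(iii) completes (ii).

For (iii), note that $f(0)=(h+b)\Phi(p_0\mathbf 1)$ and that the stated inequality means $\ell_1\leqslant p_0T$. If it holds, then $p_0\mathbf 1\in\mathcal Q$. So $q^\star=p_0\mathbf 1$, $a^\star=a_0$, and $0$ is optimal.

If it fails, then $q^\star\neq p_0\mathbf 1$, and strict concavity on $\mathcal M$ gives $\Phi(q^\star)<\Phi(p_0\mathbf 1)$. So $0$ is not optimal, and $\mathcal C\neq\emptyset$. Were $J>1$, Steps 1 and 2 would give $0<G_{J-1}\leqslant y_0=0$. Hence $J=1$ and $a^\star=\ell_1=a_0$. Moreover, $x^\star_t=g_t$ for $t<L$ and $0\leqslant x^\star_L\leqslant g_L$, so the orders decrease strictly. In both cases the third term of (8) is redundant, which leaves at most four atoms. □

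For $T=1$ and $y_0=0$, Theorem 3 recovers Scarf's rule: order $\mu+\frac\sigma2\Big(\sqrt{\frac{b-c}{h+c}}-\sqrt{\frac{h+c}{b-c}}\Big)$ if $\frac{b-c}{h+b}>p_0$, and nothing otherwise.

### 4.3. Ordering pattern

Xue et al. (2023, Section 5.3) observed numerically that robust contracts are front-loaded. The next result quantifies this.

**Theorem 4 (Long horizons).** *Let $y_0=0$ and $\rho>p_0$, and fix $c,h,b,\mu,\sigma$. Then $\mathcal C=\{1,\ldots,L\}$ for all large $T$, and*
$$\lim_{T\to\infty}\frac{T-L}T=\nu,\qquad\text{where}\quad\nu=\exp\left(\frac{h-b}{2(h+b)}-\frac{\mu\sqrt{hb}}{\sigma(h+b)}\right)\in(0,1).$$

**Managerial insight:** Under these conditions, every optimal contract leaves the final $(\nu-o(1))T$ periods without deliveries, however small the price $c>0$ is. For $h=b$ and $\sigma=\mu/2$, this is a share $1/e\approx37\%$ of the horizon.

## 5. Conclusions

For the uncapacitated mean-variance model with non-negative initial inventory, the progressive approximation has the exact optimal value at every horizon. At most five of its scenarios are needed, and two scalars determine an optimal contract. Exactness concerns optimal values; we do not assert that $\underline f(x)=f(x)$ for every $x$. Our results do not cover order capacities, time-varying costs, or the uncorrelated-demand variant of Xue et al. (2023).

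# Appendix

## A. Sharpness examples

**Example 1 (The progressive approximation can fail when $y_0<0$).** Let $T=3$, $\Xi=\mathbb R$, $\mu=\sigma=1$, $y_0=-99$ and $c\geqslant3b$. All $\ell_t$ are non-positive, so by (2), $x=0$ minimizes both $f$ and $\underline f$. Up to an additive constant,
$$D(q)=\sum_{t=1}^3\operatorname{sd}(N_t)-100m_1-m_2-m_3.$$
For non-increasing $q$, we have $\mathbb E N_t^2\leqslant n_tm_t\leqslant n_t^2m_1/3$. The expression is then at most $\sqrt{12m_1}-100m_1\leqslant0.03$. At $q=(0,1,1)/6400$, it equals $(5\sqrt{6399}-203)/6400>0.0307$. By Proposition 1(ii), $\min\underline f<f^\star$.

**Example 2 (Five scenarios can be necessary).** Let $T=4$, $\Xi=\mathbb R$ and $\sigma=1$, and fix $1>q_1>q_2>q_3>q_4=1/2$. Set $\mu=1/s_1+1/s_2+1/s_3$, so that $g_1>g_2>g_3>g_4=0$. Choose costs with $\rho=q_2$ and $\kappa=2q_2-q_3-q_4$, and let $y_0=g_1$. Then $m\geqslant\ell$, with equality at $t=2,3$.

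The contract $x=(0,g_2,g_3,0)$ has $Y_t=G_t$ for $t=1,\ldots,4$. Let $\widehat H\geqslant H$ denote (2) with $\widehat\Phi$ in place of $\Phi$. Then $q$ is the unique maximizer of $\widehat H(x,\cdot)$, and $\widehat H(x,q)=D(q)$. Hence $x$ is optimal.

Suppose that $\inf f_{\mathcal S}=f^\star$, so that $f_{\mathcal S}(x)=(h+b)\widehat H(x,q)$. Encode a random scenario in $\mathcal S$ by a binary vector $I$, as in (16) below. By (16) and Cauchy–Schwarz, $f_{\mathcal S}(x)/(h+b)$ is at most the maximum, over the laws of such $I$, of $\widehat H(x,\mathbb EI)$ with each $s_t$ replaced by $\operatorname{sd}(\sum_{k\geqslant t}I_k)\leqslant s_t$. A maximizing law must therefore satisfy $\mathbb EI=q$ and $\mathbb E[I_iI_j]=q_{\max\{i,j\}}$. The second condition makes $I$ non-increasing almost surely. The first then gives each of the five elements of $\check{\mathcal E}$ positive probability. Thus $|\mathcal S|\geqslant5$.

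## B. Omitted proofs

*Proof of Proposition 1.* (i) Let $\xi\sim F$, and let $I$ be a Bernoulli variable with mean $u$. The Hardy–Littlewood rearrangement inequality states that $\mathbb E[I\xi]\geqslant\int_0^uF^{-1}$. Equality holds when $\xi=F^{-1}(U)$ and $I$ is the indicator of $\{U\leqslant u\}$. So $\psi_F(u)$ is the maximum of $\mathbb E[(\rho-I)\xi]$ over all couplings.

Mixing optimal couplings shows that $\psi_F(u)$ is jointly concave in $(F,u)$. As $\mathcal F_t$ is convex, $R_t$ is concave. Uniform integrability makes the functions $\psi_F$ uniformly bounded and equicontinuous, so $R_t$ is continuous. Symmetry is evident.

(ii) Write a random scenario as $e=(h+b)(I-\rho\mathbf 1)$ with $I\in\{0,1\}^T$, and let $q=\mathbb EI$. Then
$$\frac1{h+b}\,\mathbb E\Big[\sum_te_ty_t\Big]=\sum_tY_t(q_t-\rho)+\sum_t\sum_{k\geqslant t}\mathbb E[(\rho-I_k)\xi_t].\tag{16}$$
For $\mathbb P\in\mathcal P$, the double sum is at most $\Phi(q)$. Choosing $e$ as a maximizer in (1) proves both upper bounds, because $q$ is non-increasing when $e\in\check{\mathcal E}$.

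Conversely, given $q$ and $F_t\in\mathcal F_t$, take $\xi_t=F_t^{-1}(U)$ and let $I_k$ be the indicator of $\{U\leqslant q_k\}$. Taking suprema over the $F_t$ in (16) gives
$$f_{\mathcal S(q)}(x)\geqslant(h+b)H(x,q),\tag{17}$$
which proves both lower bounds.

(iii) The function $f$ is continuous by (ii) and satisfies $f(x)\geqslant c\mathbf 1^\top x$, so its minimum is attained. The function $H$ is affine in $x$, and it is concave and continuous in $q$ on a compact convex set. By the minimax theorem (Sion 1958), the minimum and maximum may be interchanged. By (2), $\inf_{x\geqslant0}H(x,q)$ equals $D(q)$ if $m\geqslant\ell$, and $-\infty$ otherwise. This proves (3). If $q$ solves (3) and $\mathcal S\supseteq\mathcal S(q)$, then (17) gives $f\geqslant f_{\mathcal S}\geqslant f^\star$ on $\mathbb R^T_+$. □

*Proof of Lemma 2.* (i) With $\xi=F^{-1}(U)$, we have
$$\sum_{k\geqslant t}\psi_F(q_k)=\mathbb E[(\rho n_t-N_t)\xi]=\mu(\rho n_t-m_t)-\operatorname{Cov}(N_t,\xi).$$
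Cauchy–Schwarz gives the first inequality in (7), with equality if $N_t$ is constant. Otherwise, equality is attained by $\xi=\mu+\sigma(m_t-N_t)/\operatorname{sd}(N_t)$, provided that this variable takes values in $\Xi$. It is non-decreasing in $U$ and has the required moments.

If $\Xi=\mathbb R_+$ and $q\in\mathcal M$, then $M=n_t-N_t$ vanishes with probability at least $p_0$. Hence $(\mathbb EM)^2\leqslant(1-p_0)\mathbb EM^2$. By (5), this rearranges to $\sigma(n_t-m_t)\leqslant\mu\operatorname{sd}(N_t)$, so $\xi\geqslant0$.

The second inequality in (7), and the fact that $s_t$ is real, follow from
$$\mathbb EN_t^2=\sum_{i,j\geqslant t}\min\{q_i,q_j\}\leqslant\sum_{i,j\geqslant t}q_{\max\{i,j\}}=m_t+2\sum_{k>t}m_k.$$
This is an equality for non-increasing $q$.

For $\Xi=\mathbb R$, we obtain $\Psi_t(u)=\sigma\sqrt{u(1-u)}+\mu(\rho-u)$, which is maximized at $p_0$. For $\Xi=\mathbb R_+$, the same formula holds at $u=p_0$ and gives $\Psi_t(p_0)=\rho\mu$, while $\Psi_t\leqslant\rho\mu$ everywhere.

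(ii) Each $s_t$ is the square root of a non-negative concave function, so it is concave. If $\widehat\Phi$ is affine on a segment, then so is every $s_t$. As $s_t^2+m_t^2$ is also affine, every $m_t$ is constant there, and the segment is a point.

(iii) We have $N_t=n_t$ with probability $q_T\in(0,1)$, so $s_t>0$. Let $v_t=\mathbb EN_t^2=s_t^2+m_t^2$. For $t<T$, we have $v_t=v_{t+1}+2m_{t+1}+q_t$. Since $\mathbb P(N_{t+1}>0)\leqslant q_t$, Cauchy–Schwarz gives $m_{t+1}^2\leqslant q_tv_{t+1}$. Therefore
$$v_{t+1}m_t^2-v_tm_{t+1}^2=(2m_{t+1}+q_t)(q_tv_{t+1}-m_{t+1}^2)\geqslant0,$$
which means that $m_t/s_t\geqslant m_{t+1}/s_{t+1}$. It follows that
$$g_t-g_{t+1}=\sigma\left(\frac{m_t+1/2}{s_t}-\frac{m_{t+1}-1/2}{s_{t+1}}\right)>0.\qquad\square$$

*Proof of Theorem 4.* Let $\omega=\sqrt{\rho(1-\rho)}$, so that $\ln\nu=1/2-\rho-\mu\omega/\sigma$. On $[p_0,1]$, the function $\Psi_t(u)=\sigma\sqrt{u(1-u)}+\mu(\rho-u)$ is strictly concave and is maximized at $p_0$. Its derivative at $\rho$, which equals $(\sigma/\omega)\ln\nu$, is therefore negative. So $\nu<1$.

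For large $T$, we have $\ell_1>p_0T$, and Theorem 3(iii) gives $a^\star=\ell_1$ and $J=1$. By (8), $T-L$ is the number of positive integers smaller than $\kappa/(\rho-p^\star)$.

Fix $u\in(0,1)$, and put $r=\lfloor uT\rfloor$ and $p=\rho-\kappa/(r+1/2)$. For large $T$, the point $p$ is interior to $\Pi(a^\star)$, and
$$\frac{\partial W}{\partial p}(p,a^\star)=-\sum_{t:\,n_t\leqslant r}n_tg_t,$$
with $g$ evaluated at $q(p,a^\star)$. All entries of $q(p,a^\star)$ lie in $[p,\rho]$, and $p\to\rho$. Hence $m_t/n_t\to\rho$ and $s_t/n_t\to\omega$ uniformly in $t$. Substituting into (6) and passing to the limit of the Riemann sums gives
$$\frac1{T^2}\sum_{t:\,n_t\leqslant r}n_tg_t\longrightarrow\int_0^uv\Big(\mu+\frac\sigma\omega(\rho+\ln v)\Big)\,\mathrm dv=\frac{\sigma u^2}{2\omega}\ln\frac u\nu.$$

By Theorem 2, $p^\star$ is the only local maximizer of $W(\cdot,a^\star)$. If $u<\nu$, the derivative is eventually positive, so $p^\star>p$ and $T-L\geqslant r$. If $u>\nu$, it is eventually negative, so $p^\star<p$ and $T-L\leqslant r$. Letting $u$ tend to $\nu$ from either side completes the proof. □
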